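# Untangling without sparsity: generic recovery of transversally crossing curves by the Reeds–Shepp lift

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lifting to the space of positions and orientations has been proposed as a way to recover crossing trajectories from unlabelled images. We ask which finite measures on curves, discrete or diffuse, this lift can recover.

Call a compact subset of space-time *speed-limited* if its time slices are totally disconnected and the continuous curves it contains share a Lipschitz constant. We prove that snapshots carried by such a set, and known exactly at all times, determine the joint distribution of position and velocity among $C^1$ motions, even when sources are born and die. If a compact family of $C^1$ curves sweeps a speed-limited set and has only transversal crossings, every measure on it is determined among all motions admissible for the Reeds–Shepp model.

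Compact $C^1$ families of zero one-dimensional Hausdorff measure always sweep a speed-limited set. By a Kakeya-type construction, so does every measure on $C^1$ curves once an arbitrarily small part of its mass is deleted. For regular, non-branching curves of finite energy, this gives a dichotomy: a Baire-generic reweighting is recovered if and only if the crossings are transversal outside a null set of curves. Finally, for compact, transversal, speed-limited families of regular curves with bounded energy, we prove that the relaxed reconstruction is consistent under injective blur and noise as the sampling is refined and the parameters are tuned. No convergence rate is claimed.

## 1. Introduction and contributions

Dynamic off-the-grid methods describe moving sources by a measure $\sigma$ on curves. The data depend on $\sigma$ only through its *snapshots*, the distributions of the position at each time. The usual regulariser is the Benamou–Brenier energy [6, 7, 13]. It cannot distinguish two sources that cross from two sources that meet and exchange their futures.

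Bertrand and Laville [4] proposed to attach a hidden orientation to each curve and to penalise the lifted curve with the relaxed Reeds–Shepp metric [12]. Their experiments, on phantoms with two or three sources, show that crossings can then be recovered. They do not give a recovery theorem. Their intended application is ultrasound imaging of microbubbles, where very many sources move through overlapping vessels. This raises the question of how large a tangle the lift can undo.

The expected answer is that the tangle must be sparse. The orientation is never measured. Snapshots depend on $d+1$ variables, whereas a time-dependent distribution of positions and velocities depends on $2d+1$. For a smooth positive density, even the mean velocity is undetermined, since divergence-free fluxes are invisible [20, 22].

The positive results we know therefore restrict the motion.

- Exact recovery is proved in [1, 16] for finitely many particles in uniform straight motion.
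- In trajectory inference, the path law is identified for diffusions with gradient drift [19]. Autonomous drifts are studied in [20].
- Hidden states are recovered in [15, 23] under observability conditions on a specified class of dynamics.

Bianchini and Bonicatto [5] prove uniqueness of "untangled" decompositions into curves, but there the vector field is given.

We show that neither sparsity nor an equation of motion is needed. The velocity distribution is determined as soon as the empty part of the movie enforces a speed limit. Any measure on $C^1$ curves is arbitrarily close, in total variation, to one with this property.

### 1.1. Contributions

The first four items concern exact snapshots known at all times.

- **Velocities are observable.** Snapshots carried by a speed-limited set determine the position–velocity distribution among $C^1$ motions, with births and deaths allowed (Theorem 3.4).
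- **The lift untangles.** Let a compact $C^1$ family sweep a speed-limited set and have only transversal crossings. Then every measure on it is the only Reeds–Shepp-admissible explanation of its snapshots (Theorem 3.5). This covers all such transversal families of zero one-dimensional Hausdorff measure, a sharp threshold, and some overlapping flows of positive volume (Section 4.1).
- **Any measure on $C^1$ curves becomes speed-limited after an arbitrarily small deletion.** The deletion takes place before observation. It is performed by a random mask that depends only on the tolerated loss, a speed bound and a modulus of continuity of the velocities (Theorem 4.4 and Corollary 4.5).
- **Tangential crossing is the only generic obstruction.** For regular, non-branching curves of finite energy, the lift recovers a Baire-generic reweighting exactly when the crossings are transversal outside a null set. The unlifted energy fails generically whenever crossings of any kind cannot be removed by discarding a null set (Theorem 5.1).
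- **The reconstruction is consistent.** For regular curves of bounded energy in a family as in Theorem 3.5, minimisers of the relaxed functional converge under an injective blur, with finitely many noisy frames and pixels, as the sampling is refined and the parameters tend to zero suitably. No bound on the number of sources or on their separation is used (Theorem 5.2).

### 1.2. Paper outline

Section 2 sets up the model and describes two obstructions to recovery. Section 3 proves the uniqueness theorems, using a quadrature rule whose weights see only positions but which integrates velocities. Section 4 constructs speed-limited sets. Section 5 proves the generic dichotomy and the convergence of the reconstruction.

### 1.3. Notations

Throughout, $d\ge2$, $I=[0,1]$, $\Gamma=C(I;\mathbb R^d)$ with the uniform norm, and $C^1=C^1(I;\mathbb R^d)$ with its usual norm. Measures are finite and nonnegative unless stated otherwise.

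We write $e_t(\gamma)=\gamma(t)$ and use $\sharp$ for push-forwards. The bounded Lipschitz distance $D$ metrises narrow convergence of measures on $\Gamma$. For $S\subset I\times\mathbb R^d$ and $K\subset\Gamma$, the *slices* of $S$ and the *trace* of $K$ are
$$S_t=\{x:(t,x)\in S\},\qquad \operatorname{Tr}K=\{(t,\gamma(t)):t\in I,\ \gamma\in K\}.$$

## 2. The setting: snapshots, arcs and orientations

### 2.1. Ensembles of arcs

To treat the balanced and unbalanced cases together, we let each source have its own lifetime.

**Definition 2.1 (Ensemble).** An *ensemble* consists of a finite measure space $(\Lambda,\nu)$, measurable times $0\le a_\lambda<b_\lambda\le1$, and continuous arcs $y_\lambda:[a_\lambda,b_\lambda)\to\mathbb R^d$, jointly measurable in $(t,\lambda)$.

- It is *of class $C^1$* if its arcs are.
- It is *horizontal* if its arcs are locally absolutely continuous and carry orientations $\theta_\lambda(t)\in\mathbb S^{d-1}$, jointly measurable and continuous in $t$, with $\dot y_\lambda(t)\in\mathbb R\,\theta_\lambda(t)$ for almost every $t$.

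A *weight* is a bounded, jointly measurable function $q_\lambda(t)$ that is continuous in $t\in[a_\lambda,b_\lambda)$. For $0\le t<1$, it defines a signed measure $\rho_t[q]$ on $\mathbb R^d$ by
$$\int\psi\,d\rho_t[q]=\int_{\{a_\lambda\le t<b_\lambda\}}\psi(y_\lambda(t))\,q_\lambda(t)\,d\nu(\lambda).$$
The *snapshots* are $\rho_t=\rho_t[1]$. They are *carried by* $S$ if each $\rho_t$ is concentrated on $S_t$. A measure $\sigma$ on $\Gamma$ is an ensemble with $a=0$ and $b=1$, and its snapshots are $e_{t\sharp}\sigma$.

**Remark 2.2.** Varying amplitudes are included. Consider a measure on pairs $(h,y)$, where $h\ge0$ is continuous, $y$ is continuous on $\{h>0\}$, and $h(0)+\operatorname{Var}h$ is integrable. For each level $u>0$, restrict $y$ to the components of $\{h>u\}$, and integrate over $u$. By Banach's indicatrix formula, this gives a finite ensemble. It has the same snapshots.

### 2.2. The Reeds–Shepp energy

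Let $\mathcal X\subset\mathbb R^d$ be compact and convex, let $\Upsilon=C(I;\mathcal X\times\mathbb S^{d-1})$, and let $\pi(y,\theta)=y$. The snapshots of a measure $\Sigma$ on $\Upsilon$ are those of $\pi_\sharp\Sigma$. Fix $\xi>0$. For $0<\varepsilon\le1$, put
$$w_\varepsilon(y,\theta)=\int_0^1\Big(|\dot y\cdot\theta|^2+\varepsilon^{-2}|\dot y\wedge\theta|^2+\xi^2|\dot\theta|^2\Big)dt$$
on $H^1$ curves, and $+\infty$ elsewhere. Set
$$w_0=\sup_{\varepsilon>0}w_\varepsilon,\qquad E_\varepsilon(\Sigma)=\int(1+w_\varepsilon)\,d\Sigma\quad(0\le\varepsilon\le1).$$
A measure with $E_0(\Sigma)<\infty$ is a horizontal ensemble.

**Lemma 2.3.** Let $\varepsilon_j\in[0,1]$ tend to zero and let $E_{\varepsilon_j}(\Sigma_j)\le C$. Then a subsequence of $(\Sigma_j)$ converges narrowly to some $\Sigma$ with $E_0(\Sigma)\le C$.

*Proof.* We have $w_\varepsilon\ge w_1$, and the sublevel sets of $w_1$ are compact in $\Upsilon$. Prokhorov's theorem gives the subsequence.

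If $(y_k,\theta_k)\to(y,\theta)$ uniformly with bounded $H^1$ norms, then $\dot y_k\cdot\theta_k$, $\dot y_k\wedge\theta_k$ and $\dot\theta_k$ converge weakly in $L^2$ to the corresponding quantities for $(y,\theta)$. So each $w_\varepsilon$ is lower semicontinuous. For fixed $\varepsilon>0$, it follows that $E_\varepsilon(\Sigma)\le\liminf_jE_\varepsilon(\Sigma_j)\le C$. Let $\varepsilon\downarrow0$ and use monotone convergence. ∎

### 2.3. Two obstructions

**Definition 2.4 (Transversality).** Two $C^1$ curves *meet tangentially* at time $t$ if their positions agree at $t$ and their velocities at $t$ are linearly dependent. A set $K\subset C^1$ is *transversal* if no two distinct curves of $K$ meet tangentially during $(0,1)$.

No condition is placed on curves that visit the same point at different times. Transversal families may be large. For example, take all unit-speed straight lines issued from a closed ball, with directions in a closed cap smaller than a hemisphere. This family has dimension $2d-1$, and a continuum of its curves can pass through one point at the same time.

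The first obstruction to recovery is a tangential meeting, where two lifted curves can exchange their futures. The second has nothing to do with crossings.

**Example 2.5.** The curves $t\mapsto(\cos(\alpha+t),\sin(\alpha+t))$, for $\alpha\in\mathbb R/2\pi\mathbb Z$, never meet. They form a circle of length $2\pi$ in $\Gamma$. The uniform measure on this circle has constant snapshots, and the opposite rotation has the same ones.

We shall see that the first obstruction persists under small changes of the measure, while the second does not.

## 3. Speed-limited sets: reading velocities from positions

### 3.1. A quadrature rule

**Definition 3.1 (Speed limit).** A compact set $S\subset I\times\mathbb R^d$ has *speed limit* $c>0$ if:

1. every slice $S_t$ is totally disconnected;
2. every continuous curve, defined on a subinterval of $I$, whose graph lies in $S$ is $c$-Lipschitz.

We call $S$ *speed-limited* if this holds for some $c$.

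The first condition forbids motion at infinite speed. Both conditions concern only the set that carries the movie.

The next proof builds a Lyapunov function from chains, an idea from Conley theory [9]; see also [3]. We need this function to be locally constant in space and to change at only finitely many times.

**Lemma 3.2 (Quadrature).** Let $S$ have speed limit $c$, let $|n|=1$, and let $\kappa>0$. There are finitely many times $s_i\in(0,1)$ and continuous functions $\phi_i:S_{s_i}\to[0,\kappa]$ such that
$$\Big|\sum_{a\le s_i\le t}\phi_i(y(s_i))-\int_a^t\big(c-n\cdot\dot y(s)\big)\,ds\Big|\le2\kappa\tag{3.1}$$
for every continuous arc $y:[a,b)\to\mathbb R^d$ with graph in $S$ and every $t\in[a,b)$.

*Proof. Step 1: bricks.* Fix an integer $k\ge1$. Each $S_t$ is compact and totally disconnected, so it is covered by finitely many disjoint open sets of diameter at most $1/k$. Since $S$ is compact, the same sets cover all nearby slices.

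The Lebesgue number lemma then gives a subdivision $0=s_0<\dots<s_p=1$, of mesh at most $1/k$, such that each layer
$$S\cap([s_i,s_{i+1}]\times\mathbb R^d)$$
is a finite disjoint union of nonempty compact sets of diameter at most $2/k$. Call these sets *bricks*.

A *chain* is a nonempty sequence of bricks in successive layers, each intersecting the next. Put $\ell(t,x)=ct-n\cdot x$. For a brick $B$, let $\chi(B)$ be the maximum of $\ell$ over the union of all chains ending at $B$.

*Step 2: for $k$ large enough,*
$$\ell\le\chi(B)\le\ell+\kappa\quad\text{on every brick }B.\tag{3.2}$$
The first inequality is immediate. Suppose that the second fails for infinitely many $k$. For these $k$, there is a chain with a point $z_k$ in its first brick and a point $z_k'$ in its last brick such that $\ell(z_k)>\ell(z_k')+\kappa$.

Pass to a subsequence along which $z_k\to z$, $z_k'\to z'$, and the unions of the chains converge in Hausdorff distance to a compact set $C\subset S$. Let $t_-$ and $t_+$ be the time coordinates of $z$ and $z'$. A chain visits successive layers and the mesh tends to zero. Hence $t_-\le t_+$, and the time projection of $C$ is $[t_-,t_+]$.

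Let $u,u'\in C$ have the same time coordinate $t$. Approximate them by points of the chains, and consider the subchains between these points. Along a further subsequence, their unions converge to a compact set $C'\subset\{t\}\times S_t$ containing $u$ and $u'$. The set $C'$ is connected, because chains whose bricks have vanishing diameter cannot pass between two sets at positive distance while staying close to their union. Condition 1 gives $u=u'$.

Thus $C$ is a compact graph over $[t_-,t_+]$, and so the graph of a continuous curve. By condition 2, this curve is $c$-Lipschitz. Therefore $\ell(z')\ge\ell(z)$, a contradiction.

*Step 3: the weights.* Fix $k$ satisfying (3.2). For $0<i<p$ and $x\in S_{s_i}$, let $B^-$ and $B^+$ be the bricks containing $(s_i,x)$ in the layers before and after $s_i$. Set
$$\phi_i(x)=\chi(B^+)-\chi(B^-).$$
This function is locally constant. It is nonnegative, since every chain ending at $B^-$ extends to $B^+$. It is at most $\kappa$ by (3.2).

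Within one layer, an arc stays in a single brick. The sum over $a<s_i\le t$ therefore telescopes. By (3.2), it differs from $\ell(t,y(t))-\ell(a,y(a))$ by at most $\kappa$. A possible term with $s_i=a$ adds at most $\kappa$. ∎

### 3.2. The snapshots determine the velocities

The quadrature rule lets us multiply an inequality between snapshots by an affine function of the velocity. Primes refer to a second ensemble.

**Lemma 3.3 (Comparison).** Let two ensembles have snapshots carried by a set $S$ with speed limit $c$. After discarding null sets, all their arcs lie in $S$ and are $c$-Lipschitz.

Assume that the unprimed ensemble is of class $C^1$. Let $|n|=1$, let $q$ be a weight on the unprimed ensemble, and let $q',p'$ be weights on the primed one. Suppose that
$$\rho_t'[q']\le\rho_t[q]\quad\text{for all }t\in[0,1),$$
and that $p'\le q'\,(c-n\cdot\dot y')$ at almost every time on each primed arc. Then
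$$\rho_t'[p']\le\rho_t[q\,(c-n\cdot\dot y)]\quad\text{for all }t\in[0,1).$$

*Proof.* Almost every arc lies in $S$ at all rational times of its life. Since $S$ is closed, it lies in $S$ throughout. This proves the first assertion.

For any such arc, consider the nonnegative measures $\sum_i\phi_i(y(s_i))\delta_{s_i}$ on $[a,b)$. By (3.1), their masses are at most $2c+2\kappa$, and their distribution functions converge uniformly as $\kappa\to0$. They therefore converge to $(c-n\cdot\dot y)\,dt$ against every bounded continuous function on $[a,b)$.

Let $\psi_1(t)$ and $\psi_2(x)$ be bounded, continuous and nonnegative. Integrate $\rho_{s_i}'[q']\le\rho_{s_i}[q]$ against $\psi_1(s_i)\psi_2\phi_i$, sum over $i$, and let $\kappa\to0$. Dominated convergence gives
$$\int\!\!\int_{a'}^{b'}\psi_1\,\psi_2(y')\,q'\,(c-n\cdot\dot y')\,dt\,d\nu'\le\int\!\!\int_a^b\psi_1\,\psi_2(y)\,q\,(c-n\cdot\dot y)\,dt\,d\nu.$$
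Now use the bound on $p'$ and the freedom in $\psi_1$. For almost every $t$,
$$\int\psi_2\,d\rho_t'[p']\le\int\psi_2\,d\rho_t[q\,(c-n\cdot\dot y)].$$
Both sides are right-continuous in $t$ by dominated convergence, so the inequality holds for every $t\in[0,1)$. ∎

The conclusion holds at every time, including the nodes of the next quadrature rule. The lemma can therefore be iterated.

**Theorem 3.4 (Observability of velocities).** Let two $C^1$ ensembles have the same snapshots, carried by a speed-limited set. Then, for every $t\in[0,1)$, their arcs alive at time $t$ have the same joint distribution of $(y(t),\dot y(t))$.

*Proof.* Let $\mathcal P$ be the vector space of polynomials $Q$ on $\mathbb R^d$ such that
$$\rho_t'[Q(\dot y')]=\rho_t[Q(\dot y)]\quad\text{for all }t\in[0,1).$$
These are admissible weights, because the velocities are continuous and bounded by the speed limit $c$.

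The space $\mathcal P$ contains $1$. By Lemma 3.3, applied in both directions, it is stable under multiplication by $c-n\cdot v$ for every unit vector $n$. Hence it contains all polynomials. The two joint distributions have compact support and agree on all functions $\psi(x)Q(v)$ with $\psi$ continuous. They are equal by the Stone–Weierstrass theorem. ∎

The velocity need not be a function of the position: a continuum of velocities may be present at one point. The theorem also excludes explaining the motion by creation and destruction of mass.

### 3.3. The lift untangles

A Reeds–Shepp curve can stop, reverse, or change speed abruptly, so Theorem 3.4 does not apply to it directly. We use the positivity of the quadrature weights instead.

**Theorem 3.5 (Untangling).** Let $K\subset C^1$ be compact and transversal, with speed-limited trace. Consider an ensemble whose arcs are restrictions of curves of $K$, and a horizontal ensemble with the same snapshots. Then:

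1. almost every arc of the horizontal ensemble is the restriction of a unique curve of $K$;
2. for every $t\in(0,1)$, the arcs alive at time $t$ in the two ensembles induce the same measure on $K$.

In particular, if $\sigma$ is a measure on $K$ and $\Sigma$ is a measure on horizontal curves with the same snapshots, then $\pi_\sharp\Sigma=\sigma$.

*Proof.* Let $c$ be a speed limit for $S=\operatorname{Tr}K$. Primes refer to the horizontal ensemble.

*Step 1: no false orientation occurs.* The set
$$\widehat S=\{(t,\gamma(t),\theta):t\in I,\ \gamma\in K,\ \theta\in\mathbb S^{d-1},\ \dot\gamma(t)\in\mathbb R\theta\}$$
is compact. Fix $(t_0,x_0,\theta_0)\notin\widehat S$. Let $n_1,\dots,n_{d-1}$ be an orthonormal basis of $\theta_0^\perp$, and put
$$Q(v)=\prod_{i=1}^{d-1}(c-n_i\cdot v)(c+n_i\cdot v),\qquad r=2(d-1).$$
For $|v|\le c$ we have $0\le Q(v)\le c^r$, and $Q(v)=c^r$ only if $v\in\mathbb R\theta_0$. Since $K$ is compact in $C^1$, there are $\alpha\in(0,1/2)$ and an open neighbourhood $J\times O$ of $(t_0,x_0)$ such that
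$$Q(\dot\gamma(t))\le\big((1-2\alpha)c\big)^r\quad\text{whenever }\gamma\in K,\ (t,\gamma(t))\in J\times O.$$

Let $U=\{\theta\in\mathbb S^{d-1}:\max_i|n_i\cdot\theta|<\alpha\}$. Choose a continuous $\zeta:\mathbb S^{d-1}\to[0,1]$ that is positive exactly on $U$. On a horizontal $c$-Lipschitz arc, at almost every time when $\zeta(\theta')>0$, we have
$$c\pm n_i\cdot\dot y'\ge(1-\alpha)c.$$

Start from $\rho_t'[\zeta(\theta')]\le\rho_t[1]$. Apply Lemma 3.3 once for each of the $rm$ factors of $Q^m$, each time with $p'=(1-\alpha)c\,q'$. This gives
$$\big((1-\alpha)c\big)^{rm}\,\rho_t'[\zeta(\theta')]\le\rho_t[Q(\dot y)^m].$$
For $t\in J\cap[0,1)$, it follows that
$$\rho_t'[\zeta(\theta')](O)\le\Big(\frac{1-2\alpha}{1-\alpha}\Big)^{rm}\nu(\Lambda).$$
The right side tends to zero as $m\to\infty$. So at each such time, almost no arc has $(y',\theta')\in O\times U$.

Countably many sets $J\times O\times U$ cover the complement of $\widehat S$. Hence almost every horizontal arc satisfies $(t,y'(t),\theta'(t))\in\widehat S$ at all rational times of its life. By continuity, it does so at all times of its life.

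*Step 2: an arc cannot change curves.* Fix such an arc. For $t\in(a',b')$, transversality gives a unique $\gamma_t\in K$ with
$$\gamma_t(t)=y'(t),\qquad\dot\gamma_t(t)\in\mathbb R\theta'(t).$$
The map $t\mapsto\gamma_t$ has a closed graph and takes values in a compact space, so it is continuous.

For each $s\in I$, the continuous map $t\mapsto\gamma_t(s)$ takes values in the totally disconnected set $S_s$. It is therefore constant. Thus $\gamma_t$ does not depend on $t$, and the arc is a restriction of this curve. Two curves of $K$ that agree on an interval are equal by transversality. This proves assertion 1.

*Step 3: the masses agree.* Both ensembles are now of class $C^1$, so Theorem 3.4 applies. For $0<t<1$, the map $\gamma\mapsto(\gamma(t),\dot\gamma(t))$ is a continuous injection on the compact set $K$. It is a homeomorphism onto its image, and assertion 2 follows. ∎

**Remark 3.6.** If the competing ensemble is of class $C^1$, it suffices that distinct curves of $K$ have distinct velocities when they meet. Indeed, Theorem 3.4 replaces Step 1, and Steps 2 and 3 are unchanged. This covers one source overtaking another along the same path.

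## 4. Speed limits for thin, layered and arbitrary families of curves

### 4.1. Families that need no deletion

**Proposition 4.1 (Thin families).** Let $K\subset\Gamma$ be a compact set of $c$-Lipschitz curves whose one-dimensional Hausdorff measure, for the uniform norm, is zero. Then $\operatorname{Tr}K$ has speed limit $c$.

*Proof.* Each slice $e_t(K)$ has zero length, so it is totally disconnected.

Given $\kappa>0$, cover $K$ by finitely many open balls with centres $\gamma_i\in K$ and radii $r_i$, where $\sum_ir_i<\kappa$. Let $y:[a,b]\to\mathbb R^d$ be continuous with graph in $\operatorname{Tr}K$, and set $t_0=a$.

If $t_j<b$, choose an index $i_j$ with $|y(t_j)-\gamma_{i_j}(t_j)|<r_{i_j}$. Let $t_{j+1}$ be the last time in $[a,b]$ at which $|y-\gamma_{i_j}|\le r_{i_j}$. Then $t_{j+1}>t_j$. Since $i_j$ determines $t_{j+1}$, no index is repeated, and the procedure reaches $b$.

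At each step,
$$|y(t_{j+1})-y(t_j)|\le c(t_{j+1}-t_j)+2r_{i_j}.$$
Summing gives $|y(b)-y(a)|\le c(b-a)+2\kappa$. Let $\kappa\to0$. ∎

Theorem 3.5 therefore applies to every compact transversal $C^1$ family of Hausdorff dimension less than one. In particular, it applies to every finite transversal family. By Example 2.5, its conclusion can fail if "zero length" is replaced by "finite length".

**Proposition 4.2 (Overlapping layers).** Let $F\subset\mathbb R$ be compact with empty interior, and let $v_1,\dots,v_N\in\mathbb R^d$. Then
$$K=\{t\mapsto x+tv_j:x\in F^d,\ 1\le j\le N\}$$
has a speed-limited trace.

*Proof.* Each coordinate of a slice lies in a finite union of nowhere dense compact sets. Hence the slices are totally disconnected.

Let $u_1<\dots<u_p$ be real numbers, and let $z$ be a continuous real function with $z(t)\in\bigcup_j(F+tu_j)$. We claim that $z(t)-u_pt$ is nonincreasing. Otherwise, there is a subinterval on which this function stays in a gap of $F$ and ends at a larger value than it starts. On that subinterval, $z(t)$ belongs to the union of the first $p-1$ sets. This is impossible when $p=1$, and it contradicts the induction hypothesis when $p>1$.

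Apply the claim to each coordinate and to its negative. This gives a common Lipschitz bound. ∎

If the $v_j$ are pairwise linearly independent, $K$ is transversal. Taking for $F$ a fat Cantor set, we can untangle any finite number of superposed layers, each filling $99\%$ of a cube.

### 4.2. A one-way barrier that is rarely hit

For general families we use a variant of the digit constructions of Besicovitch sets [17, 21]. In dual form, these are Venetian blinds, which also underlie the efficient covering and prescribed projection theorems [8, 10, 11, 14]. The smallness estimate below is of that classical type. The additional property we need is that all jumps have the same sign.

Fix $V>0$ and a modulus of continuity $\omega$. For $m\ge1$, put $r_k=2^{-k}/m$ and
$$g_m(t)=Vt-\frac{2V}{m}\sum_{k=1}^m(t\bmod r_k)\quad(0\le t<1),\qquad g_m(1)=g_m(1^-).$$
This function is piecewise affine, all its jumps are upward, and
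$$|g_m(t)-Vt|\le2V/m^2.\tag{4.1}$$

Let $G_m$ be the closure of its graph, a finite union of closed segments. If a continuous function $z$ on $[s,t]$ has a graph disjoint from $G_m$, then
$$z(s)<g_m(s)\quad\Longrightarrow\quad z(t)<g_m(t).\tag{4.2}$$
Indeed, $z-g_m$ cannot reach zero along a closed segment of $G_m$, and it only jumps downward.

Set $h_m=2^{-m}/m^2$, and thicken $G_m$ to the relatively open set
$$\widetilde G_m=\{(t,x)\in I\times\mathbb R:\ |t-s|<h_m\text{ and }|x-x'|<Vh_m\text{ for some }(s,x')\in G_m\}.$$

**Lemma 4.3.** Let $z\in C^1(I;\mathbb R)$ satisfy $|\dot z|\le V$, and let $\dot z$ have modulus $\omega$. The set of $u\in\mathbb R$ for which the graph of $z-u$ meets $\widetilde G_m$ has Lebesgue measure at most $8V/m+\omega(1/m)$.

*Proof.* Put $\Delta=2V/m$, and divide $[0,1)$ into $m$ cells of length $1/m$. For each cell, choose $k\in\{0,\dots,m\}$ such that
$$|\dot z-(V-k\Delta)|\le\Delta+\omega(1/m)$$
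throughout the cell. Divide this cell into $2^k$ half-open intervals of length $r_k$.

On each of these intervals, $Vt-\Delta\sum_{i\le k}(t\bmod r_i)$ is affine with slope $V-k\Delta$. The remaining terms of $g_m$ have a sum in $[-\Delta r_k,0]$. So the oscillation of $z-g_m$ on the interval is at most $(2\Delta+\omega(1/m))r_k$.

Consequently, $B=\{z(s)-x':(s,x')\in G_m\}$ is covered by at most $m2^m$ closed intervals of total length at most $2\Delta+\omega(1/m)$. If the graph of $z-u$ meets $\widetilde G_m$, then $\operatorname{dist}(u,B)<2Vh_m$. Enlarging the intervals by this amount adds at most $4Vh_m\,m2^m=4V/m$ to their total length. ∎

### 4.3. A universal mask

**Theorem 4.4 (Mask).** Given $V$, $\omega$ and $\eta>0$, there is a random relatively open set $W\subset I\times\mathbb R^d$ with the following properties.

1. For every realisation, each compact set disjoint from $W$ has speed limit $\sqrt d\,V$.
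2. For each $\gamma\in C^1$ such that $|\dot\gamma|\le V$ and $\dot\gamma$ has modulus $\omega$, the graph of $\gamma$ avoids $W$ with probability at least $1-\eta$.

*Proof.* Enumerate as $(n_i,J_i)_{i\ge1}$ all pairs formed by a signed coordinate vector and a nondegenerate bounded interval with rational endpoints. Choose $m_i$ so large that
$$2V/m_i^2\le|J_i|,\qquad 8V/m_i+\omega(1/m_i)\le\eta\,2^{-i}|J_i|.$$
Draw $u_i$ independently and uniformly in $J_i$, and define
$$W=\bigcup_{i\ge1}\{(t,x):(t,\,n_i\cdot x-u_i)\in\widetilde G_{m_i}\}.$$
Assertion 2 follows from Lemma 4.3, applied to $z=n_i\cdot\gamma$, and a union bound.

For assertion 1, fix a realisation, a signed coordinate vector $n$ and a number $u$. By (4.1), the function $Vt+u$ is a uniform limit of functions $g_{m_i}+u_i$ with $n_i=n$. Thus every slice $W_t$ contains a dense family of hyperplanes orthogonal to each coordinate axis. Its complement is totally disconnected.

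Now let a continuous curve $y$ avoid $W$. Suppose that, for some $s<t$ and some $u$,
$$n\cdot y(s)-Vs<u<n\cdot y(t)-Vt.$$
A barrier $g_{m_i}+u_i$ close enough to the line of slope $V$ and intercept $u$ then contradicts (4.2). So $n\cdot y(t)-Vt$ is nonincreasing for every signed coordinate vector $n$. Each coordinate of $y$ is therefore $V$-Lipschitz. ∎

**Corollary 4.5 (Small deletion).** Let $\sigma$ be a measure concentrated on a Borel set $G\subset C^1$, and let $\eta>0$. There is a set $K\subset G$, compact in $C^1$ and with speed-limited trace, such that $\sigma(G\setminus K)<\eta$.

Theorem 3.4 applies to every measure on $K$. If $G$ is transversal, so does Theorem 3.5.

*Proof.* By inner regularity, choose a compact $K_0\subset G$ with $\sigma(G\setminus K_0)<\eta/2$. Its velocities have a common bound $V$ and a common modulus $\omega$. By Theorem 4.4 and Fubini's theorem, some mask $W$ is met by a subset of $K_0$ of mass less than $\eta/2$. Since $W$ is open, the remaining curves form a compact set $K$. Its trace is disjoint from $W$. ∎

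**Remark 4.6.** For Theorem 3.4, the deletion need not anticipate the future. Start from a measure on $K_0$, and destroy each source when it first enters $W$. The resulting arcs lie in a compact set disjoint from $W$, so their snapshots determine their velocities. The observer does not need to know $W$.

Applying the same argument to higher derivatives removes every condition on crossings for analytic curves.

**Corollary 4.7.** Let $\sigma$ be a measure on real-analytic curves on $I$, and let $\eta>0$. There is a Borel set $K$, whose complement has mass less than $\eta$, such that $\sigma|_K$ is the only measure on real-analytic curves with its snapshots.

*Proof.* For $k\ge0$, let $j^k\gamma=(\gamma,\dot\gamma,\dots,\gamma^{(k)})$. Apply Corollary 4.5, in dimension $(k+1)d$, to the law of $j^k\gamma$, with loss less than $\eta2^{-k-1}$. Let $K$ consist of the curves retained for every $k$.

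Consider a competitor with the same snapshots as $\sigma|_K$. By Theorem 3.4 and induction on $k$, it gives the same law to $j^k\gamma(t)$ for all $k$ and all $t<1$. The laws of the full Taylor series at zero therefore agree.

The analytic curves form a countable union of compact subsets of $C^\infty$. The Taylor map is continuous and injective on this union, so the two measures agree. ∎

## 5. Generic untangling and convergence of the reconstruction

Call a $C^1$ curve in $\mathcal X$ *regular* if its velocity never vanishes. Its canonical lift is $\hat\gamma=(\gamma,\dot\gamma/|\dot\gamma|)$. For a measure $\sigma$ on regular curves, let $\hat\sigma$ be its image under this lift.

### 5.1. A dichotomy

Let $E_0(\hat\sigma)<\infty$.

- We call $\sigma$ *untangled* if every measure $\Sigma$ on $\Upsilon$ with the same snapshots and $E_0(\Sigma)<\infty$ satisfies $\pi_\sharp\Sigma=\sigma$.
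- We call $\sigma$ *ambiguous* if some $\Sigma$ has the same snapshots, satisfies $E_0(\Sigma)=E_0(\hat\sigma)$, and has $\pi_\sharp\Sigma\ne\sigma$. In that case, energy minimisation cannot single out $\sigma$ either.
- We call $\sigma$ *non-branching* if it is concentrated on a Borel set in which no two distinct curves agree on a nondegenerate interval containing $0$ or $1$.

Measures on analytic curves, or on the solutions of an ordinary differential equation with uniqueness, are non-branching.

We consider the reweightings $f\sigma$, where $f$ ranges over the complete metric space
$$L=\Big\{f\ge0:\int f(\gamma)\,\big(1+w_0(\hat\gamma)\big)\,d\sigma(\gamma)<\infty\Big\}$$
with the corresponding weighted $L^1$ distance.

**Theorem 5.1 (Dichotomy).** Let $\sigma$ be a non-branching measure on regular curves, with $E_0(\hat\sigma)<\infty$.

1. If $\sigma$ is concentrated on a transversal Borel set, then $f\sigma$ is untangled for $f$ in a dense $G_\delta$ subset of $L$.
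2. Otherwise, $f\sigma$ is ambiguous for $f$ in a dense open subset of $L$.

For comparison, suppose that $\sigma$ is not concentrated on a Borel set of curves that never meet during $(0,1)$. Then, for $f$ in a dense open subset of $L$, another measure on $\Gamma$ has the same snapshots and the same Benamou–Brenier energy as $f\sigma$.

We use the following consequence of Kellerer's duality theorem [18]; see also [2]. Let $\sigma$ be a finite measure on a Polish space $Y$, and let $B\subset Y\times Y$ be Borel. If every coupling of $\sigma$ with itself gives $B$ zero mass, then $B\subset(N\times Y)\cup(Y\times N)$ for some $\sigma$-null Borel set $N$.

*Proof. Assertion 1.* Given $f\in L$, apply Corollary 4.5 to the measure $f(1+w_0(\hat\gamma))\sigma$. We obtain functions $f\mathbf 1_K$ arbitrarily close to $f$. By Theorem 3.5, the measures $f\mathbf 1_K\sigma$ are untangled. This proves density.

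For an integer $p\ge1$, let $F_p$ be the set of $f\in L$ for which some $\Sigma$ has the snapshots of $f\sigma$ and satisfies
$$E_0(\Sigma)\le p,\qquad D(\pi_\sharp\Sigma,f\sigma)\ge1/p.$$
By Lemma 2.3 with $\varepsilon_j=0$, each $F_p$ is closed. The untangled reweightings form the complement of $\bigcup_pF_p$.

*Assertion 2.* Restrict to a Borel set of full measure with the non-branching property. By Kellerer's theorem, some coupling of $\sigma$ with itself charges the pairs $\gamma_1\ne\gamma_2$ that meet tangentially during $(0,1)$.

Such a pair differs at some rational time before the meeting and at some rational time after it. By countability, the coupling has a nonzero restriction $\Pi$ for which there are fixed times $s<s'$ and fixed balls with
$$O_1\cap O_2=\varnothing,\qquad O_1'\cap O_2'=\varnothing,$$
such that $\Pi$-almost every pair meets tangentially in $[s,s']$ and satisfies
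$$\gamma_i(s)\in O_i,\qquad\gamma_i(s')\in O_i'\qquad(i=1,2).$$
The first tangential meeting time $\tau\in[s,s']$ is a Borel function of the pair.

For $f\in L$, set
$$\Pi_f=\min\{f(\gamma_1),f(\gamma_2)\}\,\Pi.$$
Each marginal of $\Pi_f$ is at most $f\sigma$. The two marginals are mutually singular, so their sum is also at most $f\sigma$.

Remove the lifts of these marginals from the lift of $f\sigma$. Replace each pair by the two curves obtained by exchanging futures at time $\tau$. Where necessary, change the sign of the orientation after $\tau$ to keep it continuous. The resulting measure $\Sigma$ has the same snapshots and the same energy $E_0$.

However, the mass of $\{\gamma:\gamma(s)\in O_1,\ \gamma(s')\in O_2'\}$ has increased by the total mass of $\Pi_f$. Hence $f\sigma$ is ambiguous whenever $\Pi_f\ne0$. The total mass of $\Pi_f$ is continuous in $f$, and it is positive when $f>0$ almost everywhere. So $\{f:\Pi_f\ne0\}$ is open and dense.

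*The unlifted model.* Repeat the last argument with all meetings in place of tangential ones. Exchanging futures preserves $\iint|\dot\gamma|^2\,dt\,d(f\sigma)$. ∎

### 5.2. Blur, noise and the relaxed metric

We return to the inverse problem of [4], with a quadratic data term and the quadratic action of Section 2.2.

Let $H$ be a real Hilbert space and let $\varphi:\mathcal X\to H$ be Lipschitz. Assume that $A\rho=\int\varphi\,d\rho$ is injective on signed measures. Let $P_j$ be orthogonal projections converging strongly to the identity. One example is a Gaussian blur observed in an open window, with $P_j$ averaging over increasingly fine pixels. The width of the blur stays fixed.

At stage $j$, a measure $\sigma_j$ is observed at the times $t_i=i/T_j$ through
$$Y_{j,i}=P_jA\,e_{t_i\sharp}\sigma_j+z_{j,i},\qquad1\le i\le T_j.$$
We measure the noise by its partial averages,
$$\delta_j=\max_{k\le T_j}\Big\|\frac1{T_j}\sum_{i\le k}z_{j,i}\Big\|.$$
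The functional to be minimised over measures on $\Upsilon$ is
$$\mathcal J_j(\Sigma)=\frac1{T_j}\sum_{i=1}^{T_j}\big\|P_jA\,e_{t_i\sharp}\pi_\sharp\Sigma-Y_{j,i}\big\|^2+\beta_jE_{\varepsilon_j}(\Sigma),$$
where $\beta_j>0$ and $0<\varepsilon_j\le1$.

**Theorem 5.2 (Consistency).** Let $K\subset C^1$ be a compact transversal set of regular curves with speed-limited trace. Let $\sigma_j$ be any measures on $K$ with $\sup_jE_0(\hat\sigma_j)<\infty$. Assume that
$$T_j\to\infty,\qquad\varepsilon_j\to0,\qquad\beta_j\to0,\qquad\delta_j/\beta_j\to0.$$
If $\mathcal J_j(\Sigma_j)\le\inf\mathcal J_j+\beta_j$, then $D(\pi_\sharp\Sigma_j,\sigma_j)\to0$.

*Proof.* For any lifted curve of finite energy, summation by parts gives
$$\Big|\frac1{T_j}\sum_i\langle z_{j,i},P_j\varphi(y(t_i))\rangle\Big|\le\delta_j\Big(\|\varphi\|_\infty+\operatorname{Lip}(\varphi)\int_0^1|\dot y|\,dt\Big)\le C\delta_j\big(1+w_{\varepsilon_j}(y,\theta)\big).$$
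Put
$$\mu_j(t)=e_{t\sharp}(\pi_\sharp\Sigma_j-\sigma_j),\qquad R_j=\frac1{T_j}\sum_i\|P_jA\mu_j(t_i)\|^2.$$
Expand the inequality $\mathcal J_j(\Sigma_j)\le\mathcal J_j(\hat\sigma_j)+\beta_j$. Since $E_{\varepsilon_j}(\hat\sigma_j)=E_0(\hat\sigma_j)$, we obtain
$$R_j+(\beta_j-2C\delta_j)E_{\varepsilon_j}(\Sigma_j)\le(\beta_j+2C\delta_j)E_0(\hat\sigma_j)+\beta_j.$$
Thus $E_{\varepsilon_j}(\Sigma_j)$ is bounded for large $j$, and $R_j\to0$.

By Lemma 2.3 and the compactness of $K$, every subsequence has a further subsequence along which $\Sigma_j\to\Sigma$ and $\sigma_j\to\sigma$ narrowly. Here $E_0(\Sigma)<\infty$, and $\sigma$ is carried by $K$.

Fix $h\in H$. By the energy bounds, the functions $u_j(t)=\langle P_jh,A\mu_j(t)\rangle$ are uniformly $\frac12$-Hölder. They converge pointwise, and hence uniformly, to
$$u(t)=\big\langle h,A\,e_{t\sharp}(\pi_\sharp\Sigma-\sigma)\big\rangle.$$
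Moreover, $T_j^{-1}\sum_iu_j(t_i)^2\le\|h\|^2R_j\to0$, so $u=0$.

Since $A$ is injective, $\Sigma$ and $\sigma$ have the same snapshots. Theorem 3.5 gives $\pi_\sharp\Sigma=\sigma$. The distance therefore tends to zero along the further subsequence, and hence along the whole sequence. ∎

The set $K$ does not enter the functional. The measures $\sigma_j$ may be diffuse, or may have a number of atoms that grows arbitrarily fast.

The noise in a single frame need not vanish. Suppose that the $z_{j,i}$ are independent and centred, with variance at most $s^2$ in each of $M_j$ orthonormal pixel coordinates. Doob's inequality gives $\mathbb E\,\delta_j^2\le4s^2M_j/T_j$. The noise condition then holds in probability as soon as $M_j/(T_j\beta_j^2)\to0$.

## 6. Conclusion and outlook

On a speed-limited set, positions determine the velocities of $C^1$ motions, and every measure on $C^1$ curves reaches such a set after an arbitrarily small deletion. For regular, non-branching curves of finite energy, the Reeds–Shepp lift therefore fails generically only when curves still cross after lifting, with opposite orientations identified. The number of curves and the dimension of their family create no generic obstruction.

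These results are qualitative. The barriers have exponentially small features, and the mask uses infinitely many scales. No stability estimate can be uniform as the deleted mass $\eta$ tends to zero. Indeed, deleting mass $\eta$ from two different measures with equal snapshots leaves snapshots within $2\eta$ of each other in total variation. Finding the best trade-off between deleted mass, resolution and accuracy remains open.

We have not treated a fixed relaxation parameter $\varepsilon>0$, for which every $H^1$ curve has a lift of finite energy. The uniqueness theorems allow varying amplitudes, but Theorem 5.2 covers only the balanced case. Finally, Remark 3.6 suggests adding the speed to the lifted variables, so that sources overtaking one another in the same vessel can also be separated.

## References

[1] G. S. Alberti, H. Ammari, F. Romero and T. Wintz, *Dynamic spike superresolution and applications to ultrafast ultrasound imaging*, SIAM J. Imaging Sci. 12 (2019).

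[2] M. Beiglböck, M. Goldstern, G. Maresch and W. Schachermayer, *Optimal and better transport plans*, J. Funct. Anal. 256 (2009).

[3] P. Bernard and S. Suhr, *Lyapounov functions of closed cone fields: from Conley theory to time functions*, Comm. Math. Phys. 359 (2018).

[4] T. Bertrand and B. Laville, *Dynamic off-the-grid untangling of curves with Reeds-Shepp metric*, arXiv:2507.10359 (2025).

[5] S. Bianchini and P. Bonicatto, *A uniqueness result for the decomposition of vector fields in $\mathbb R^d$*, Invent. Math. 220 (2020).

[6] K. Bredies, M. Carioni, S. Fanzon and F. Romero, *A generalized conditional gradient method for dynamic inverse problems with optimal transport regularization*, Found. Comput. Math. 23 (2023).

[7] K. Bredies and S. Fanzon, *An optimal transport approach for solving dynamic inverse problems in spaces of measures*, ESAIM Math. Model. Numer. Anal. 54 (2020).

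[8] A. Chang, A. McDonald and K. Taylor, *Prescribed projections and efficient coverings by curves in the plane*, arXiv:2310.08776.

[9] C. Conley, *Isolated Invariant Sets and the Morse Index*, CBMS Regional Conference Series 38, AMS, 1978.

[10] M. Csörnyei, *How to make Davies' theorem visible*, Bull. London Math. Soc. 33 (2001).

[11] R. O. Davies, *On accessibility of plane sets and differentiation of functions of two real variables*, Proc. Cambridge Philos. Soc. 48 (1952).

[12] R. Duits, S. Meesters, J.-M. Mirebeau and J. Portegies, *Optimal paths for variants of the 2D and 3D Reeds–Shepp car with applications in image analysis*, J. Math. Imaging Vision 60 (2018).

[13] V. Duval and R. Tovey, *Dynamical programming for off-the-grid dynamic inverse problems*, ESAIM Control Optim. Calc. Var. 30 (2024).

[14] K. J. Falconer, *Sets with prescribed projections and Nikodym sets*, Proc. London Math. Soc. 53 (1986).

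[15] A. Gu, E. Chien and K. Greenewald, *Partially observed trajectory inference using optimal transport and a dynamics prior*, arXiv:2406.07475.

[16] M. Holler, A. Schlüter and B. Wirth, *Dimension reduction, exact recovery, and error estimates for sparse reconstruction in phase space*, arXiv:2112.09743.

[17] U. Keich, *On $L^p$ bounds for Kakeya maximal functions and the Minkowski dimension in $\mathbb R^2$*, Bull. London Math. Soc. 31 (1999).

[18] H. G. Kellerer, *Duality theorems for marginal problems*, Z. Wahrsch. Verw. Gebiete 67 (1984).

[19] H. Lavenant, S. Zhang, Y.-H. Kim and G. Schiebinger, *Towards a mathematical theory of trajectory inference*, arXiv:2102.09204.

[20] N. D. Nguyen and V. Malysheva, *Beyond gradient flow: identifiability and recovery from distribution snapshots*, arXiv:2609.35060 (2026).

[21] E. Sawyer, *Families of plane curves having translates in a set of measure zero*, Mathematika 34 (1987).

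[22] C. Weinreb, S. Wolock, B. K. Tusi, M. Socolovsky and A. M. Klein, *Fundamental limits on dynamic inference from single-cell snapshots*, Proc. Natl. Acad. Sci. USA 115 (2018).

[23] S. Zeng, S. Waldherr, C. Ebenbauer and F. Allgöwer, *Ensemble observability of linear systems*, IEEE Trans. Automat. Control 61 (2016).
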